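# Exponentially Many Active Sets on the Feasible Regularization Path for the Signorini Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The dependence of the active set on the penalty parameter is studied for the shifted, feasible regularization of the scalar Signorini problem due to Ito and Kunisch. For a discretization with $N$ contact nodes and a Stieltjes matrix, the unshifted path has at most $N+1$ active sets. It is shown that, for a suitable matrix and obstacle, the shifted path has at least $2^{N-2}$. This is optimal up to a factor of two. Exponential growth also occurs for the seven-point scheme on a three-dimensional box with a suitable variable conductivity. For the continuous problem with the Laplacian on a rectangle, smooth obstacles are constructed for which an interval enters and leaves the active set any prescribed number of times.

**Keywords** Signorini problem, feasible regularization, active set, path-following, Stieltjes matrix, parametric complementarity problem.

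## 1 Introduction

This paper is concerned with the active sets of the following regularization of the scalar Signorini problem:

$$(Sig_c)\qquad\begin{cases}-\Delta u_c=f\ \text{ in }\Omega,\qquad u_c=0\ \text{ on }\Gamma_D,\qquad \dfrac{\partial u_c}{\partial n}=f_N\ \text{ on }\Gamma_N,\\[2mm] -\dfrac{\partial u_c}{\partial n}=\lambda_c=\max\big(0,\bar\lambda+c(u_c-\psi)\big)\ \text{ on }\Gamma .\end{cases}$$

Let $\bar u$ solve the linear problem in which the condition on $\Gamma$ is replaced by $\bar u=\psi$. Ito and Kunisch [IK2] choose the shift

$$\bar\lambda=\max(0,\mu),\qquad \mu=-\frac{\partial\bar u}{\partial n}\Big|_\Gamma .\tag{1.1}$$

They prove that $u_c\le\psi$ on $\Gamma$ and that $u_c$ increases to the Signorini solution as $c\to\infty$. Related regularizations and their paths $c\mapsto u_c$ are studied in [IK1, HK].

It is natural to ask whether this monotonicity extends to the active sets. Remark 2.1 and the numerical section of [IK2] discuss the growth of the coincidence sets $\{u_c=\psi\}$. These sets are empty except in trivial cases, see Remark 2.1 below. The set which the semi-smooth Newton method of [IK2] has to identify is

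$$\mathcal A_c=\{\bar\lambda+c(u_c-\psi)>0\}.$$

For $\bar\lambda=0$ the sets $\mathcal A_c$ are nested. We shall show that with the shift they can be almost as far from nested as counting permits.

- There is a Stieltjes problem with $N$ contact nodes for which the shift (1.1) produces at least $2^{N-2}$ different sets $\mathcal A_c$. No such problem produces more than $2^{N-1}$ (Theorem 3.1).
- For every positive shift prescribed in advance there is a Stieltjes problem whose path is feasible and has at least $2^{N-1}$ active sets (Theorem 3.2).
- With a suitable conductivity, the seven-point scheme on a box has $2^n$ active sets with $O(n)$ unknowns (Theorem 4.1).
- In the continuous planar setting of [IK2], with smooth data, there is no uniform bound on the number of times an interval switches (Theorem 5.1).

Exponentially long paths are known for parametric linear complementarity problems [M, F], for support vector machines [GJM] and for the Lasso [MY]. Those constructions do not impose a maximum principle. For Stieltjes matrices the known results point the other way: affine parametric problems and simple pivoting methods need only linearly many changes of basis [C, CPS, FFGL]. We show that this property is lost in the strongest sense for a *quadratic* parameter dependence, and that the shift produces such a dependence. Adding one variable which makes the previous path be traversed repeatedly is an idea used in [M, MY]. The relation between the tent map and the square in Section 4 is familiar from [Y], and related constructions for monotone circuits appear in [HY].

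Our bounds concern the path itself, and hence any method which traces it piece by piece. They are not bounds on the number of Newton steps for one value of $c$; for the iteration counts of active set methods see [HIK, PH]. The exponential examples use specially designed operators. We do not know whether the five-point Laplacian on a rectangle admits one.

Section 2 reduces the discrete problem to a complementarity problem. Section 3 contains the bounds for Stieltjes matrices. The seven-point scheme is treated in Section 4 and the continuous problem in Section 5.

## 2 Problem formulation and reduction to a complementarity problem

Inequalities between vectors are understood componentwise, and $y^\pm=\max(0,\pm y)$. A Stieltjes matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its Schur complements are again Stieltjes matrices. Its inverse is nonnegative, and is positive if the matrix is irreducible [BP].

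Consider a symmetric monotone discretization of $(Sig_c)$ with $N$ nodes on $\Gamma$ and equal quadrature weights there. Eliminating the other unknowns gives $\Lambda u_c+\lambda_c=F$ with a Stieltjes matrix $\Lambda\in\mathbb R^{N\times N}$. The function $\mu$ in (1.1) becomes $\mu=F-\Lambda\psi$. Every $\mu\in\mathbb R^N$ occurs, since we may take $F=0$ and $\psi=-\Lambda^{-1}\mu$.

For $\bar\lambda\ge0$ and $c>0$, the gap $w_c=\psi-u_c$ is the unique solution of

$$\Lambda w_c=\lambda_c-\mu,\qquad \lambda_c=\max(0,\bar\lambda-cw_c),\tag{2.1}$$

and $\mathcal A_c=\{i:(\lambda_c)_i>0\}$. Equivalently,

$$\Lambda w_c+\min(\bar\lambda,cw_c)=\bar\lambda-\mu .\tag{2.2}$$

If $z$ satisfies (2.2) with $\ge$ in place of $=$, then $w_c\le z$. To see this, multiply the difference of the two relations by $y^+$, where $y=w_c-z$, and use

$$(\Lambda y,y^+)\ge(\Lambda y^+,y^+).\tag{2.3}$$

Subsolutions are treated in the same way. In particular $w_c\ge0$ for all $c$ whenever

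$$\bar\lambda\ge\mu^+ .\tag{2.4}$$

This is the feasibility condition of [IK2].

**Proposition 2.1.** *If $\bar\lambda=0$, then the sets $\mathcal A_c$ decrease with $c$, so there are at most $N+1$ of them. If $\bar\lambda=\mu^+$, then there are at most $2^{N-1}$.*

*Proof.* Let $\bar\lambda=0$ and $c<\bar c$. Since $\min(0,\bar cw)\le\min(0,cw)$, the vector $w_c$ is a subsolution for $\bar c$. Hence $w_c\le w_{\bar c}$, and $\mathcal A_c=\{w_c<0\}$ decreases.

Let $\bar\lambda=\mu^+$. If $\mu\ge0$, then $w_c=0$ and $\mathcal A_c$ is constant. Otherwise $\bar\lambda_i=0$ for some $i$, and this index is never active because $w_c\ge0$. $\square$

**Remark 2.1.** By (2.2) we have $w_c\ge(\Lambda+c)^{-1}(\bar\lambda-\mu)$. If (2.4) holds and $\Lambda$ is irreducible, it follows that $u_c<\psi$ at all nodes unless $\bar\lambda=\mu$. By the strong maximum principle the same applies to the continuous problem.

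We denote by $\mathrm{LCP}(M,q)$ the problem

$$x\ge0,\qquad \lambda=Mx+q\ge0,\qquad x\cdot\lambda=0 .$$

It has a unique solution if $M$ is positive definite [CPS]. A solution is called *strict* if $x+\lambda>0$. Its *pattern* is the set $\{i:\lambda_i>0\}$.

**Lemma 2.1.** *Suppose that all principal submatrices of $M$ are invertible and that $\mathrm{LCP}(M,q)$ has a strict solution. Then every sufficiently close problem has a nearby strict solution with the same pattern.*

*Proof.* Let $B$ be the complement of the pattern. For the perturbed data $(\tilde M,\tilde q)$ set $\tilde x_B=-\tilde M_{BB}^{-1}\tilde q_B$, and set $\tilde x=0$ off $B$. The strict inequalities persist by continuity. $\square$

Now assume (2.4). Let $P=\{i:\bar\lambda_i>0\}$ and let $Q$ be its complement. We call

$$S=\Lambda_{PP}-\Lambda_{PQ}\Lambda_{QQ}^{-1}\Lambda_{QP},\qquad g=\bar\lambda_P-\mu_P+\Lambda_{PQ}\Lambda_{QQ}^{-1}\mu_Q,\qquad \beta=\bar\lambda_P\tag{2.5}$$

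the *reduced data*. The terms involving $Q$ are absent if $Q$ is empty.

**Proposition 2.2.** *Let (2.4) hold and let $t=1/c$. Then $\mathcal A_c$ is the pattern of the unique solution of $\mathrm{LCP}(M_t,q_t)$, where*

$$M_t=(I+tS)^{-1}S,\qquad q_t=\beta-(I+tS)^{-1}g .\tag{2.6}$$

*Proof.* We drop the index $c$. Since $w\ge0$, we have $\lambda_Q=0$. Eliminating $w_Q$ from (2.1) gives $Sw_P=\lambda_P-\beta+g$. The vector

$$x=w_P+t(\lambda_P-\beta)=\max(0,w_P-t\beta)$$

is nonnegative and complementary to $\lambda_P$. Moreover $Sx=(I+tS)(\lambda_P-\beta)+g$, that is, $\lambda_P=M_tx+q_t$. Finally $M_t=(S^{-1}+tI)^{-1}$ is positive definite. $\square$

## 3 Lower bounds for Stieltjes matrices

We first construct a parabola which meets every pattern. Then we show that it can be reproduced by the first terms of the expansion of (2.6) in $t$.

**Definition 3.1.** *Let $M\in\mathbb R^{n\times n}$ and $q(\sigma)=e+b\sigma+a\sigma^2$ with $e,b,a\in\mathbb R^n$. The pair $(M,q)$ visits the sets $A_1,\dots,A_K$ if there are $\sigma_1<\dots<\sigma_K$ such that $\mathrm{LCP}(M,q(\sigma_j))$ has a strict solution with pattern $A_j$ for every $j$.*

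A translation of $\sigma$ does not change $a$, so the $\sigma_j$ can be assumed positive. If $D$ is a positive diagonal matrix, then $(DMD,Dq)$ visits the same sets as $(M,q)$.

**Proposition 3.1.** *For every $n\ge1$ there are a Stieltjes matrix $M\in\mathbb R^{n\times n}$ with negative off-diagonal entries and a parabola $q$ with $a>0$ such that $(M,q)$ visits all $2^n$ subsets of $\{1,\dots,n\}$. Along this sequence the last index changes its status $2^{n-1}$ times.*

*Proof.* For $n=1$ take $M=1$, $q(\sigma)=\sigma^2-1$, $\sigma_1=0$ and $\sigma_2=2$.

Suppose that $(M,q)$ and $\sigma_1,\dots,\sigma_{2^n}$ have been constructed. Since $a>0$, we can choose $R>\max_j|\sigma_j|$ so large that $k=2Ra-b>0$. For $\tau\in\mathbb R$ we have

$$q(|\tau|-R)=q(-R)+k\tau+a\tau^2-2k\tau^+ .\tag{3.1}$$

We add a new first variable, whose purpose is to supply the term $\tau^+$. For $\delta>0$ set

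$$\hat M=\begin{pmatrix}1&-2\delta k^T\\-2\delta k&M\end{pmatrix},\qquad \hat q(\tau)=\begin{pmatrix}\tau^2-\tau/\delta\\ q(-R)+k\tau+a\tau^2\end{pmatrix}.$$

The leading coefficient $(1,a)$ of $\hat q$ is positive. For small $\delta$, the matrix $\hat M$ is a Stieltjes matrix with negative off-diagonal entries.

Write the unknowns as $\hat x=(\xi/\delta,x)$ and $\hat\lambda=(\ell/\delta,\lambda)$. Then $\hat\lambda=\hat M\hat x+\hat q(\tau)$ becomes

$$\begin{cases}\ell=\xi-\tau+\delta\tau^2-2\delta^2k\cdot x,\\ \lambda=Mx-2k\xi+q(-R)+k\tau+a\tau^2 .\end{cases}\tag{3.2}$$

This system depends continuously on $\delta\ge0$. For $\delta=0$ its matrix is block triangular, with invertible principal submatrices. In that case complementarity gives $\xi=\tau^+$ and $\ell=\tau^-$, and by (3.1) the pair $(x,\lambda)$ solves $\mathrm{LCP}(M,q(|\tau|-R))$.

At the $2^{n+1}$ points $\tau=\pm(R+\sigma_j)$ the solution is therefore strict. Its pattern is $A_j$, with the new index added exactly when $\tau<0$. By Lemma 2.1 these patterns persist for small $\delta>0$.

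As $\tau$ increases, the old sequence is traversed backwards and then forwards. This doubles the number of changes of the last index. $\square$

**Remark 3.1.** Degree two is the lowest possible. For a Stieltjes matrix, the solution $x$ is the least element of $\{x\ge0:Mx+q\ge0\}$, see [CPS], so it is convex in $q$. If $q$ is affine in $\sigma$, each set $\{\sigma:x_i(\sigma)=0\}$ is an interval, and at most $2n+1$ different sets are visited.

In the next statements a prime denotes the first $n$ components of a vector in $\mathbb R^{n+1}$.

**Proposition 3.2.** *Let $M$ be symmetric positive definite, and let $(M,q)$ visit $A_1,\dots,A_K$ at positive points $\sigma_j$. Let $g,\beta\in\mathbb R^{n+1}$ and a symmetric positive definite matrix $S$ with leading block $M$ depend on $\varepsilon>0$ and converge as $\varepsilon\to0$. Assume that*

$$(\beta-g)'=\varepsilon^2e,\quad (Sg)'=\varepsilon b+o(\varepsilon),\quad (S^2g)'=-a+o(1),\quad \lim_{\varepsilon\to0}(\beta-g)_{n+1}>0 .\tag{3.3}$$

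*Then, for small $\varepsilon$ and $t=\varepsilon\sigma_j$, the problem $\mathrm{LCP}(M_t,q_t)$ has a strict solution with pattern $A_j\cup\{n+1\}$.*

*Proof.* We have $q_t=\beta-g+tSg-t^2S^2g+O(t^3)$. By (3.3),

$$\varepsilon^{-2}q_t'\to e+b\sigma_j+a\sigma_j^2=q(\sigma_j).$$

The leading block of $M_t$ tends to $M$. By Lemma 2.1, the complementarity problem formed by this block and $q_t'$ has a strict solution $x'=O(\varepsilon^2)$ with pattern $A_j$. Set $x_{n+1}=0$. Then $\lambda_{n+1}=(q_t)_{n+1}+O(\varepsilon^2)$, which is positive for small $\varepsilon$. $\square$

**Corollary 3.1.** *Let $(M,q)$ visit $A_1,\dots,A_K$, and let $d$ be such that*

$$S=\begin{pmatrix}M&-a\\-a^T&d\end{pmatrix}\tag{3.4}$$

*is an irreducible Stieltjes matrix. Then there are positive vectors $g,\beta$ and numbers $c_1>\dots>c_K>0$ with the following property. Every problem (2.1) which satisfies (2.4), and whose reduced data are sufficiently close to $(S,g,\beta)$, has $\mathcal A_{c_j}=A_j\cup\{n+1\}$ for all $j$.*

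*Proof.* Translate $\sigma$ so that all $\sigma_j$ are positive, and set

$$g=S^{-1}\begin{pmatrix}\varepsilon b\\1\end{pmatrix},\qquad \beta=g+\begin{pmatrix}\varepsilon^2e\\1\end{pmatrix}.$$

Since $S^{-1}$ is positive, so are $g$ and $\beta$ for small $\varepsilon$. We have $(S^2g)'=\varepsilon Mb-a$, and hence (3.3) holds. Fix a small $\varepsilon$ and put $c_j=1/(\varepsilon\sigma_j)$. The claim follows from Proposition 3.2, Lemma 2.1 and Proposition 2.2. $\square$

We can now prove the main result.

**Theorem 3.1.** *For every $N\ge3$ there are a Stieltjes matrix $\Lambda\in\mathbb R^{N\times N}$ and an obstacle such that, with $\bar\lambda=\mu^+$, every subset of $\{1,\dots,N-2\}$ occurs as $\mathcal A_c\cap\{1,\dots,N-2\}$ for some $c>0$. One node changes its status at least $2^{N-3}$ times. The largest number of different active sets for $N$ nodes thus lies between $2^{N-2}$ and $2^{N-1}$.*

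*Proof.* Take $(M,q)$ from Proposition 3.1 with $n=N-2$, and let $d>a^TM^{-1}a$. The matrix $S$ in (3.4) is positive definite, and all its off-diagonal entries are negative. With $g,\beta$ from Corollary 3.1 and $\eta>0$ define

$$\Lambda=\begin{pmatrix}S+\eta^2gg^T&-\eta g\\-\eta g^T&1\end{pmatrix},\qquad \mu=\begin{pmatrix}\beta\\-1/\eta\end{pmatrix}.$$

The Schur complement of the last entry is $S$, so $\Lambda$ is positive definite. For small $\eta$ its off-diagonal entries are negative.

For $\bar\lambda=\mu^+$ we have $Q=\{N\}$, and the reduced data (2.5) are exactly $(S,g,\beta)$. Corollary 3.1 gives the lower bounds. The upper bound is Proposition 2.1. $\square$

The phenomenon is not tied to the formula (1.1). For example, a constant shift does not remove it.

**Theorem 3.2.** *Let $N\ge2$ and let $\bar\lambda\in\mathbb R^N$ be any positive vector. There are a Stieltjes matrix $\Lambda$ and an obstacle such that (2.4) holds and the path has at least $2^{N-1}$ different active sets.*

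*Proof.* Take $(M,q)$ from Proposition 3.1 with $n=N-1$ and positive $\sigma_j$. Replace it by $(DMD,Dq)$, where $D_{ii}=(M^{-1}a)_i/\bar\lambda_i>0$. After this change, $M\bar\lambda'=a$.

Put $\gamma=\bar\lambda_N/2$, $d=1+\gamma^{-2}a\cdot\bar\lambda'$, and

$$\Lambda=\begin{pmatrix}M&-(a-\varepsilon b)/\gamma\\-(a-\varepsilon b)^T/\gamma&d\end{pmatrix},\qquad g=\begin{pmatrix}\bar\lambda'-\varepsilon^2e\\ \gamma\end{pmatrix},\qquad \mu=\bar\lambda-g .$$

For $\varepsilon=0$ the Schur complement of $M$ equals $1$. Hence, for small $\varepsilon$, $\Lambda$ is a Stieltjes matrix and $g>0$, so that (2.4) holds. The reduced data are $(\Lambda,g,\bar\lambda)$. We compute

$$(\Lambda g)'=\varepsilon b-\varepsilon^2Me,\qquad (\Lambda g)_N=\gamma+O(\varepsilon),\qquad (\Lambda^2g)'=-a+O(\varepsilon).$$

Thus (3.3) holds, and Propositions 3.2 and 2.2 apply. $\square$

## 4 The seven-point scheme

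The matrices of Section 3 are full. To obtain an example for a standard scheme we need a banded substitute for Proposition 3.1.

**Proposition 4.1.** *For every $n\ge1$ there is a pair $(M,q)$ of dimension $3n$ which visits $2^n$ different sets and for which the matrix (3.4), with $d=1$, is an irreducible and strictly diagonally dominant Stieltjes matrix. After renumbering, $S_{ii'}=0$ for $|i-i'|>5$.*

*Proof.* Let

$$r(s)=\begin{pmatrix}2s-s^2\\-2s-s^2\\1-s^2\end{pmatrix},\qquad T=\begin{pmatrix}4&4&0\\0&0&4\\2&2&2\end{pmatrix},\qquad p=\begin{pmatrix}3\\3\\2\end{pmatrix}.$$

For $|s|\le1$ we have $r_1(s)^++r_2(s)^+=2|s|-s^2$ and $r_3(s)^+=1-s^2$. A direct computation gives

$$r(2|s|-1)=T\,r(s)^+-p .\tag{4.1}$$

Let $M$ be the symmetric block tridiagonal matrix with $n$ diagonal blocks $I\in\mathbb R^{3\times3}$ and subdiagonal blocks $-\delta T$. Let $q$ have the blocks $q^1(\sigma)=-r(\sigma)$ and $q^k=\delta^{k-1}p$ for $k\ge2$. We write the $k$-th blocks of the unknowns as $\delta^{k-1}x^k$ and $\delta^{k-1}\lambda^k$. With $x^{n+1}=0$, the equations become

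$$\begin{cases}\lambda^1=x^1-r(\sigma)-\delta^2T^Tx^2,\\ \lambda^k=x^k-Tx^{k-1}+p-\delta^2T^Tx^{k+1},\qquad 2\le k\le n.\end{cases}$$

For $\delta=0$ the matrix of this system is unit lower triangular. Let $|\sigma|\le1$, $s_1=\sigma$ and $s_{k+1}=2|s_k|-1$. By (4.1), the solution for $\delta=0$ is $x^k=r(s_k)^+$, $\lambda^k=r(s_k)^-$.

Divide $(-1,1)$ into $2^n$ equal intervals and let $\sigma$ run through their midpoints. Then $0<|s_k|<1$ for $k\le n$, so the solutions are strict. Each sign vector $(\operatorname{sgn}s_1,\dots,\operatorname{sgn}s_n)$ occurs once. The first component of $\lambda^k$ is positive exactly when $s_k<0$. Hence the $2^n$ patterns are different, and by Lemma 2.1 they persist for small $\delta>0$.

Finally replace $q$ by $q/4$, so that $a=\frac14(1,1,1,0,\dots,0)$. For small $\delta$ the matrix $S$ is strictly diagonally dominant, and its graph is connected. If the additional index is placed before the first block, its bandwidth is at most five. $\square$

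Consider a box with the uniform grid

$$h(i,j,l),\qquad 0\le i\le m+1,\quad 0\le j\le J+1,\quad 0\le l\le L .$$

As in [IK2], $\Gamma_D$ consists of the lateral faces, $\Gamma_N$ is the top and $\Gamma$ is the bottom $l=0$. The seven-point scheme for $-\operatorname{div}(\kappa\nabla u)$ is the one associated with the energy

$$E(u)=\sum_{\text{edges }\{z,z'\}}\kappa_{zz'}\,\big(u(z)-u(z')\big)^2,\qquad u=0\ \text{ on }\Gamma_D .$$

Up to fixed positive weights, $\kappa_{zz'}$ is the value of $\kappa$ at the midpoint of the edge. Any positive coefficients $\kappa_{zz'}$ arise from a smooth positive $\kappa$. The matrix $\Lambda$ is the Schur complement of $E$ onto the $mJ$ nodes of $\Gamma$.

**Theorem 4.1.** *Let $m=3n+1$, $J\ge30$ and $L\ge1$. There are a smooth positive conductivity and an obstacle such that the seven-point scheme with zero loads and the shift $\bar\lambda=\mu^+$ has at least $2^n$ different active sets.*

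For $J=30$ and $L=1$ the scheme has $60(3n+1)$ unknowns in total.

*Proof.* Take $S\in\mathbb R^{m\times m}$ from Proposition 4.1, in its banded numbering, and take $g,\beta$ from Corollary 3.1. We use the grid to build an electrical network with matrix $S$.

The $i$-th *row* is the path through the nodes $(i,j,0)$, $1\le j\le30$. For each pair $i<i'$ with $S_{ii'}\ne0$ put

$$j(i,i')=5\,(i\bmod6)+(i'-i)\in\{1,\dots,30\}.$$

The *bridge* of this pair is the straight path from $(i,j,1)$ to $(i',j,1)$, where $j=j(i,i')$. Two bridges with the same $j$ start at least six nodes apart and have length at most five. Hence all bridges are disjoint.

For $\eta>0$ we assign the coefficients as follows.

- The edges within rows and bridges receive $1/\eta$.
- The two vertical edges joining the ends of a bridge to the rows $i$ and $i'$ receive $2|S_{ii'}|$.
- The edge from $(i,1,0)$ to the Dirichlet node $(i,0,0)$ receives $\sum_{i'}S_{ii'}$, which is positive by diagonal dominance.
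- All other edges receive $\eta$.

Set $\mu=\beta_i$ at $(i,1,0)$, $\mu=-g_i$ at $(i,2,0)$, and $\mu=0$ at the other nodes of $\Gamma$. Then $P=\{(i,1,0):1\le i\le m\}$. Denote the reduced data by $(S_\eta,g_\eta,\beta)$. For $y\in\mathbb R^m$ let $u^y$ minimize $E$ subject to $u(i,1,0)=y_i$. By (2.5),

$$y^TS_\eta y=E(u^y),\qquad g_\eta\cdot y=\sum_i g_i\,u^y(i,2,0).\tag{4.2}$$

Consider the function which equals $y_i$ on row $i$, equals $(y_i+y_{i'})/2$ on the bridge of $(i,i')$, and vanishes elsewhere. Its energy is

$$\sum_{i<i'}|S_{ii'}|(y_i-y_{i'})^2+\sum_i\Big(\sum_{i'}S_{ii'}\Big)y_i^2+O(\eta)=y^TSy+O(\eta).$$

In particular $E(u^y)$ stays bounded as $\eta\to0$. Therefore $u^y$ varies by $O(\sqrt\eta)$ along each row and each bridge. Since

$$2(y_i-\zeta)^2+2(y_{i'}-\zeta)^2\ge(y_i-y_{i'})^2\qquad\text{for all }\zeta\in\mathbb R,$$

we also obtain $E(u^y)\ge y^TSy-O(\sqrt\eta)$. From (4.2) it follows that $S_\eta\to S$ and $g_\eta\to g$. For small $\eta$, Corollary 3.1 applies. $\square$

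## 5 The continuous problem on a rectangle

We return to the setting of [IK2]. Let $\Omega=(0,\pi)\times(0,H)$, with lateral boundary $\Gamma_D$, top $\Gamma_N$ and bottom $\Gamma=(0,\pi)$. Let $f=0$ and $f_N=0$. The Dirichlet-to-Neumann operator is given by

$$\Lambda\sin kx=k\tanh(kH)\sin kx,\qquad k\ge1 .$$

It is a bijection of the space $X$ of smooth, odd, $2\pi$-periodic functions. Thus each $\mu\in X$ corresponds to the smooth obstacle $\psi=-\Lambda^{-1}\mu$. With the shift (1.1), the gap $w_c\in H^{1/2}_{0,0}(\Gamma)$ solves

$$\Lambda w_c+\min(\mu^+,cw_c)=\mu^- .\tag{5.1}$$

Inequality (2.3) remains valid, as is seen by testing the harmonic extension of $y$ with its positive part. Hence the comparison principle of Section 2 holds for (5.1) and for $\Lambda+c$.

Since $\Lambda w_c\in L^2(\Gamma)$, the function $w_c$ is continuous. For fixed $c$ it depends on $\mu\in L^2(\Gamma)$ continuously in the maximum norm. Indeed, testing the difference of two equations bounds $|w_c-\tilde w_c|_{L^2}$ by a multiple of $|\mu-\tilde\mu|_{L^2}$. The equations then bound $|\Lambda(w_c-\tilde w_c)|_{L^2}$ in the same way.

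Let $x_0=\pi/2$, and let $\mathcal W$ be the set of nonnegative $W\in C_c^\infty(\Gamma)$ with $W(x_0)=0$. For $W\in\mathcal W$ we use the data

$$\mu=\sin x-\Lambda W$$

and set $\Delta_c(W)=\mu(x_0)-cw_c(x_0)$. By the maximum principle, $\Lambda W\le0$ at every zero of $W$. In particular $\mu(x_0)\ge1$. A neighborhood of $x_0$ is therefore active if $\Delta_c(W)>0$, and inactive if $\Delta_c(W)<0$.

**Lemma 5.1.** *For every $W\in\mathcal W$ we have $\Delta_c(W)\ge\frac12$ for all sufficiently large $c$.*

*Proof.* Put $\theta=\mu-\frac12\sin x$ and $z=W+\theta/c$. Then

$$\Lambda z+\min(\mu^+,cz)-\mu^-=\sin x+\tfrac1c\Lambda\theta-\big(\mu^--cW+\tfrac12\sin x\big)^+ .$$

At a zero of $W$ in $\Gamma$ we have $\mu\ge\sin x>0$. So $\{x\in\Gamma:\mu\le0\}$ is a compact set on which $W>0$, and $cW\ge\mu^-$ for large $c$. Since $\Lambda\theta\in X$, we also have $|\Lambda\theta|\le\frac c2\sin x$ on $\Gamma$ for large $c$.

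Thus $z$ is a supersolution, and $cw_c(x_0)\le\theta(x_0)=\mu(x_0)-\frac12$. $\square$

We need a simple scaling limit. Let $\Lambda_0=(-d^2/dy^2)^{1/2}$ on $\mathbb R$. For $G\in C_c^\infty(\mathbb R)$ and small $r>0$ write $G_r(x)=G((x-x_0)/r)$. Let $\omega(\xi)=\xi$ or $\omega(\xi)=(1+\xi)^{-1}$. Expansion in a sine series gives

$$\big(\omega(r\Lambda)G_r\big)(x_0+ry)=\frac r\pi\sum_{k\ge1}\omega(rk\tanh kH)\int G(z)\big[\cos kr(y-z)-(-1)^k\cos kr(y+z)\big]\,dz .$$

The integrals decay rapidly in $kr$, so these are convergent Riemann sums. In the second term the even and odd indices cancel in the limit. Hence

$$\big(\omega(r\Lambda)G_r\big)(x_0+ry)\to\big(\omega(\Lambda_0)G\big)(y)\qquad\text{as }r\to0,\tag{5.2}$$

locally uniformly in $y$. The operator $(I+\Lambda_0)^{-1}$ is convolution with

$$\varrho(y)=\frac1\pi\int_0^\infty\frac{s\,e^{-s}}{s^2+y^2}\,ds,$$

which is positive and continuous for $y\ne0$.

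**Lemma 5.2.** *Let $W\in\mathcal W$, $0<c_1<\dots<c_K$ and $0<\varepsilon<1$. There are $\tilde W\in\mathcal W$ and $\tilde c>c_K$ such that $\Delta_{\tilde c}(\tilde W)<0$ and $|\Delta_{c_j}(\tilde W)-\Delta_{c_j}(W)|<\varepsilon$ for all $j$.*

*Proof.* Let $\mu$ belong to $W$, and put $\mu_0=\mu(x_0)$. Take a nonzero $\varphi\in C_c^\infty(-1,1)$ with $\varphi\ge0$. Since $\Lambda_0\varphi>0$ at a maximum point of $\varphi$, there is a nonzero $\chi\in C_c^\infty(-1,1)$ with $0\le\chi<\Lambda_0\varphi$ on $\operatorname{supp}\chi$.

Choose $\alpha>0$ with $\alpha\varrho(1)\int\chi>\mu_0+2$, and define

$$\Phi(y)=\alpha\,\varphi\Big(\frac{y-1}{\ell}\Big),\qquad G(y)=\frac\alpha\ell\,\chi\Big(\frac{y-1}{\ell}\Big).$$

As $\ell\to0$ we have $\Lambda_0\Phi(0)=O(\ell)$, and the minimum of $\Lambda_0\Phi-G$ on $\operatorname{supp}G$ tends to infinity. We can therefore fix $\ell<\frac12$ such that

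$$\int\varrho\,G>\mu_0+2,\qquad \Lambda_0\Phi-G>\mu_0+1\ \text{ on }\operatorname{supp}G,\qquad |\Lambda_0\Phi(0)|<\frac\varepsilon2 .\tag{5.3}$$

For small $r$ let $\tilde W=W+r\Phi_r\in\mathcal W$ and $\tilde c=1/r$. The new data are $\tilde\mu=\mu-r\Lambda\Phi_r$. By (5.2),

$$\tilde\mu(x_0+ry)\to\mu_0-\Lambda_0\Phi(y)$$

locally uniformly. Hence, for small $r$, we have $|\tilde\mu(x_0)-\mu_0|<\varepsilon/2$ and $\tilde\mu^-\ge G_r$.

From (5.1) we get $(\Lambda+\tilde c)\tilde w_{\tilde c}\ge G_r$, and consequently

$$\tilde c\,\tilde w_{\tilde c}(x_0)\ge\big((I+r\Lambda)^{-1}G_r\big)(x_0)\to\int\varrho\,G>\mu_0+2 .$$

Thus $\Delta_{\tilde c}(\tilde W)<0$ for small $r$.

Finally $|r\Lambda\Phi_r|_{L^2}\le|r\Phi_r'|_{L^2}=O(\sqrt r)$. So $\tilde w_{c_j}(x_0)\to w_{c_j}(x_0)$ for each $j$, which gives the remaining assertion. $\square$

**Theorem 5.1.** *For every $K\ge1$ there are an obstacle $\psi\in X$, a nonempty open interval $I\subset\Gamma$ and parameters $0<c_1<\dots<c_{2K}$ such that the solutions of $(Sig_c)$ with zero loads and the shift (1.1) satisfy*

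$$I\subset\mathcal A_{c_j}\ \text{ for odd }j,\qquad I\cap\mathcal A_{c_j}=\emptyset\ \text{ for even }j .$$

*Proof.* Start with $W=0$ and apply Lemmas 5.1 and 5.2 alternately. In each application of Lemma 5.2, choose $\varepsilon$ smaller than all the numbers $|\Delta_{c_j}(W)|$ obtained so far. After $2K$ steps we have $W\in\mathcal W$ with $(-1)^{j+1}\Delta_{c_j}(W)>0$ for all $j$. By continuity of $\mu^+-c_jw_{c_j}$, these signs persist on an interval around $x_0$. $\square$

**Remark 5.1.** In all the examples above $u_c$ is feasible and increases with $c$. The active set is determined by the product $c(\psi-u_c)$, whose two factors move in opposite directions. Without the shift only the sign of $\psi-u_c$ matters, and this is why Proposition 2.1 gives nested sets in that case.

## References

[BP] A. Berman and R. J. Plemmons: *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

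[C] R. W. Cottle: Monotone solutions of the parametric linear complementarity problem, Math. Programming, 3(1972), 210–224.

[CPS] R. W. Cottle, J.-S. Pang and R. E. Stone: *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[F] Y. Fathi: Computational complexity of LCPs associated with positive definite symmetric matrices, Math. Programming, 17(1979), 335–344.

[FFGL] J. Foniok, K. Fukuda, B. Gärtner and H.-J. Lüthi: Pivoting in linear complementarity: two polynomial-time cases, Discrete Comput. Geom., 42(2009), 187–205.

[GJM] B. Gärtner, M. Jaggi and C. Maria: An exponential lower bound on the complexity of regularization paths, J. Comput. Geom., 3(2012), 168–195.

[HIK] M. Hintermüller, K. Ito and K. Kunisch: The primal-dual active set strategy as a semismooth Newton method, SIAM J. Optimization, 13(2002), 865–888.

[HK] M. Hintermüller and K. Kunisch: Path-following methods for a class of constrained minimization problems in function space, SIAM J. Optimization, 17(2006), 159–187.

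[HY] P. Hrubeš and A. Yehudayoff: Shadows of Newton polytopes, in: 36th Computational Complexity Conference, LIPIcs 200, 2021.

[IK1] K. Ito and K. Kunisch: Semi-smooth Newton methods for variational inequalities of the first kind, Math. Model. Numer. Anal., 37(2003), 41–62.

[IK2] K. Ito and K. Kunisch: Semi-smooth Newton methods for the Signorini problem, Applications of Mathematics, 53(2008), 455–468.

[M] K. G. Murty: Computational complexity of complementary pivot methods, Math. Programming Study, 7(1978), 61–73.

[MY] J. Mairal and B. Yu: Complexity analysis of the Lasso regularization path, in: Proceedings of the 29th International Conference on Machine Learning, 2012.

[PH] I. P. A. Papadopoulos and M. Hintermüller: Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622, 2026.

[Y] D. Yarotsky: Error bounds for approximations with deep ReLU networks, Neural Networks, 94(2017), 103–114.
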